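\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Rare small jumps and the critical biomass of a fishery:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fish stock with concave growth is harvested with bounded effort, while
its biomass and growth rate jump at Poisson times. Loisel studied how the
critical biomass, above which one fishes at full effort, moves with the
jump rates. We derive the direction of this movement from one integral
formula, using no second or third derivative of the value function. The
jumps are rare, small and proportional, and the maximal effort exceeds
the effort that holds the stock at its critical level. We recover
Loisel's theorem for biomass jumps, correct a reversed inequality in its
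version with growth rate jumps, and extend both to asymmetric jump laws.
\end{abstract}

\noindent Recommendations for Resource Managers (under these assumptions):
\begin{itemize}
\item Biomass jumps with nonzero mean move the critical biomass in the
direction of that mean.
\item Symmetric jumps, of the biomass or of the growth rate, raise the
critical biomass if holding it takes less than half the maximal effort.
They lower it if this takes more than half.
\end{itemize}

\section{Introduction}

Without random events, the best way to manage a fishery whose profit is
linear in the effort is to reach a critical biomass as fast as possible
and to stay there \cite{Spence,Clark}. A manager who expects occasional
shocks needs to know whether to raise or to lower this target.

Harvesting under jumps was studied by Ryan and Hanson \cite{Ryan}, and
under the threat of a regime shift by Polasky, de Zeeuw and Wagener
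\cite{Polasky}. Loisel \cite{Loisel} treated the question above with the
piecewise deterministic Markov processes of Davis \cite{Davis}. The main
results are Propositions 2.6 and 3.4 of \cite{Loisel}, and we know of no
other proof than the one given there. It assumes that the value function
$V$ is $\mathcal C^1$, derives an Euler--Lagrange condition, shows that
$V$ is $\mathcal C^2$, differentiates with respect to the jump rate, and
computes one-sided third derivatives of $V$. Growth rate jumps need a
further calculation of mixed third derivatives.

Our aim is to replace this chain by one integral formula for the
switching function. A fixed point of the formula gives the optimal policy
and its dependence on the rates, with no regularity assumed of $V$. Near
the critical biomass the integral is, to leading order, the area of a
triangle divided by the speed at which the stock returns to its target.
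This gives the signs for both kinds of jump at once. The tools are
classical: most rapid approach paths \cite{Spence}, the golden rule
\cite{Clark}, contraction and verification \cite{Davis}. The idea of
reducing the problem to the sign of $\Delta_x$ or $\Delta_r$ below is
Loisel's, but no result of \cite{Loisel} is used.

Section 2 deals with biomass jumps. Section 3 adds growth rate jumps and
explains why parts (ii) and (iii) of \cite[Proposition 3.4]{Loisel} have
to be corrected. The two appendices prove the results for both models
together.

\section{The model with updated biomass}

Between jumps the biomass $x\in(0,K]$ follows $\dot x=rG(x)-qxe$, where
$r>0$ is a constant and $e\in[0,\overline e]$ is the effort. At the times
of a Poisson process of rate $\lambda=\lambda_x$, the biomass is redrawn
from a Markov kernel $Q_x$ on $(0,K]$.

\subsection{The control problem}

The value function is the supremum, over nonanticipating efforts,
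\[
V_\lambda=\sup_{e(\cdot)}E\int_0^\infty (pqx_t-c)\,e_t\exp(-\delta t)\,dt .
\]
\begin{itemize}
\item[(H1)] $G\in\mathcal C^2([0,K])$ is concave, zero at $0$ and $K$,
and positive in between. The constants $p,q,c,\delta$ are positive and
$c<pqK$.
\end{itemize}
We use the variable $y=\ln x$. \emph{A prime always denotes
$\partial/\partial y=x\,\partial/\partial x$.} Put $\kappa=c/q$ and
\[
m=px-\kappa,\qquad b_0=rG(x)/x,\qquad b_1=b_0-q\overline e .
\]
The gain is $qem$ and $\dot y=b_0-qe$, so $b_0$ and $b_1$ are the
velocities at zero and at full effort. Both are nonincreasing. They
belong, as does $m$, to the Banach space $\mathcal B$ of bounded
Lipschitz functions of $y\le\ln K$, with norm
$\|U\|=\|U\|_\infty+\|U'\|_\infty$. With $L_\lambda=\lambda_x(Q_x-I)$,
the Bellman equation reads
\begin{equation}\label{bellman}
\delta V=b_0m+L_\lambda V+\max(b_0w,b_1w),\qquad w=V'-m .
\end{equation}
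We call $w$ the switching function.

\subsection{The value function and the optimal control}

The critical biomass without jumps will be the zero of
\[
\varphi=(b_0m)'-\delta m=(rG_x-\delta)m+\kappa b_0 .
\]
For $x\le\kappa/p$ we have $m\le0$, and $G_x\le G/x$ gives
$\varphi\ge prG-\delta m$, which has a positive lower bound there. For
$x>\kappa/p$,
\[
\varphi=m\,(r\Gamma-\delta),\qquad
\Gamma(x)=G_x(x)+\frac{G(x)}{x}\,\frac{\kappa}{px-\kappa}.
\]
By concavity $\Gamma$ has a negative derivative on $(\kappa/p,K)$, where
it falls from $+\infty$ to $G_x(K)<0$. So $\varphi$ changes sign once,
from positive to negative, at the golden rule level
$x^*=\Gamma^{-1}(\delta/r)$. Moreover $a=\ln x^*$ is $\mathcal C^1$ in
$r$, and
\[
k:=-\varphi'(a)>0,\qquad da/dr>0 .
\]
Let $e^*=b_0(a)/q$ be the effort that holds the stock at $x^*$. We assume:
\begin{itemize}
\item[(H2)] $e^*<\overline e$.
\item[(H3)] $Q_x$ is a bounded operator on $\mathcal B$. For $x$ below a
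fixed level $K_1\in(x^*,K)$, the new biomass is $x(1+\epsilon Z)$, where
$\epsilon>0$ and $Z$ is a bounded random variable.
\end{itemize}
The form of the jumps near $K$ is thus left open. One may take
$\min(K,x(1+\epsilon Z))$, for instance.

\begin{Pro}\label{policy}
Assume (H1)--(H3). For small $\lambda$, the function $V_\lambda$ is
$\mathcal C^1$, and $w_\lambda=V_\lambda'-m$ has a single zero
$a_\lambda=\ln x^*_\lambda$. It is optimal to use no effort below the
critical biomass $x^*_\lambda$, full effort above it, and the effort
$b_0(a_\lambda)/q$ at it. As distinct rates $\lambda,\mu$ tend to $0$, we
have $a_\lambda\to a$ and
\begin{equation}\label{slope}
\frac{a_\mu-a_\lambda}{\mu-\lambda}\longrightarrow\frac{\Delta_x}{k},
\qquad \Delta_x=(Q_xV_0-V_0)'(a).
\end{equation}
Without jumps, taking $b=b_0$ if $y\le a$ and $b=b_1$ if $y>a$,
\begin{equation}\label{formula}
w_0(y)=\frac1{b(y)}\int_y^a\varphi(s)
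\exp\Big(-\delta\int_y^s\frac{dv}{b(v)}\Big)ds .
\end{equation}
\end{Pro}
The proof is in Appendix A.

\subsection{Application to proportional jumps}

Write $d_\pm=\max(\pm d,0)$ and
\[
\psi(d)=\frac{d_+^2}{e^*}-\frac{d_-^2}{\overline e-e^*}.
\]
Up to the factor $q$, the denominators are the speeds at which $y$
returns to $a$ from below and from above. If $Z$ is symmetric, then
\begin{equation}\label{sym}
E[\psi(\pm Z)]=\frac{E[Z^2]}2\,
\frac{\overline e-2e^*}{e^*(\overline e-e^*)} .
\end{equation}

\begin{Pro}\label{main}
Assume (H1)--(H3), and one of the following:
\begin{itemize}
\item[(i)] $E[Z]>0$ (respectively $<0$);
\item[(ii)] $E[Z]=0$ and $E[\psi(-Z)]>0$ (respectively $<0$).
\end{itemize}
For each small enough $\epsilon$, there is $\lambda_0>0$ such that
$x^*_\lambda$ is strictly increasing (respectively decreasing) in
$\lambda\in[0,\lambda_0]$.

For symmetric nonzero $Z$, condition (ii) means $e^*<\overline e/2$
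(respectively $>$). If also $G(x)=x(1-x/K)$, it means
$x^*>K(1-q\overline e/(2r))$ (respectively $<$).
\end{Pro}
The proof is in Appendix B.

\begin{Rem}\rm
This contains \cite[Proposition 2.6]{Loisel}. We have spelled out the
conditions under which the proof there works: it differentiates $G$
twice, uses (H2), evaluates the critical effort at $\lambda=0$, and lets
$\epsilon\to0$. The sign condition printed there for the derivative of
$G$ is read as one on $G$, as the logistic example requires. Smallness of
$\epsilon$ cannot be dropped. Indeed, take $Z$ symmetric and $\epsilon$
such that $\Delta_x<0$. Adding a small positive constant to $Z$ makes
$E[Z]>0$ and, by continuity, leaves $\Delta_x<0$.
\end{Rem}

\section{The model with updated biomass and growth rate}

Now $r$ lies in $[\underline r,\overline r]\subset(0,\infty)$. It is
redrawn from a Markov kernel $Q_r$ on this interval at the times of an
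independent Poisson process of rate $\lambda_r$.

\subsection{The value function and the optimal control}

Equation (\ref{bellman}) keeps its form, with
\[
\lambda=(\lambda_x,\lambda_r),\qquad
L_\lambda=\lambda_x(Q_x-I)+\lambda_r(Q_r-I).
\]
The quantities $x^*,a,k,e^*,\psi$ depend on $r$, but $m$ does not.

\begin{Pro}\label{policyr}
Assume (H1)--(H3) for all $r\in[\underline r,\overline r]$. Then
Proposition \ref{policy} holds at each $r$, with (\ref{slope}) read as
follows. If $\lambda$ and $\mu$ differ only in the coordinate
$i\in\{x,r\}$ and both tend to $0$, then
\begin{equation}\label{sloper}
\frac{a_\mu-a_\lambda}{\mu_i-\lambda_i}\longrightarrow\frac{\Delta_i}{k},
\qquad \Delta_i=(Q_iV_0-V_0)'(a(r),r).
\end{equation}
\end{Pro}

\subsection{Application to proportional jumps}

\begin{Pro}\label{mainr}
Keep the assumptions of Proposition \ref{policyr} and fix $r$. Under
condition (i) or (ii) of Proposition \ref{main}, and for each small
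enough $\epsilon$, the critical biomass $x^*_\lambda(r)$ is strictly
increasing (respectively decreasing) in $\lambda_x$ on some square
$[0,\lambda_0]^2$ of rates.
\begin{itemize}
\item[(iii)] Suppose that $\underline r<r<\overline r$ and that $r$ jumps
to $r(1+\xi S)$, with $S$ bounded and $E[\psi(S)]>0$ (respectively $<0$).
For each small enough $\xi>0$, the critical biomass $x^*_\lambda(r)$ is
strictly increasing (respectively decreasing) in $\lambda_r$ on some such
square. For symmetric nonzero $S$, the condition means
$e^*<\overline e/2$ (respectively $>$).
\end{itemize}
\end{Pro}
The two propositions are proved in Appendices A and B.

\begin{Rem}\rm
Parts (ii) and (iii) of \cite[Proposition 3.4]{Loisel} assert an increase
when $e^*$ is \emph{larger} than $\overline e/2$. By Proposition
\ref{mainr} they are false as printed. The calculations in \cite{Loisel}
agree with our direction: at $\lambda_r=0$ part (ii) must reduce to
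Proposition 2.6 there, and the proof of (iii) ends with the sign of
$\overline e-2e^*$. Thus symmetric jumps of the two kinds act in the same
direction, contrary to \cite[Corollary 3.1(ii)]{Loisel}. The level
$\overline e/2$ also relies on symmetry, which those calculations use.
For example, $S\equiv1$ gives an increase and $S\equiv-1$ a decrease,
whatever the ratio $e^*/\overline e\in(0,1)$.
\end{Rem}

\section{Conclusion}

A jump of either kind opens a gap $d$ between the logarithms of the
target and of the stock, and the switching function is then approximately
$k\psi(d)/(2q)$. For rare small jumps, the mean of this quantity decides
which way the target moves, unless the biomass jumps have a nonzero mean.
The level $\overline e/2$ is the holding effort at which the stock returns
equally fast from both sides.

\section*{Appendix A}

\noindent{\bf Proof of Propositions \ref{policy} and \ref{policyr}.}
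The first is the case $\underline r=\overline r$ of the second. We omit
the variable $r$. Functions are Borel in $(y,r)$ and norms include a
supremum over $r$, so $Q_r$ is also bounded on $\mathcal B$. Constants do
not depend on $r$ or $\lambda$. Lipschitz functions are differentiated
almost everywhere in $y$.

\medskip\noindent{\it The integral formula.}
By (H2), the monotonicity of $b_0,b_1$ and compactness in $r$, there is
$\eta>0$ such that, with $\alpha=a-\eta$ and $\beta=a+\eta<\ln K_1$,
\[
\varphi'\le-\eta\ \text{ on }[\alpha,\beta],\qquad
b_0\ge\eta\ \text{ for }y\le\beta,\qquad
b_1\le-\eta\ \text{ for }y\ge\alpha .
\]
By Section 2.2, $|\varphi|$ is bounded away from $0$ outside
$(\alpha,\beta)$. Let $\rho_j(y,s)=\exp(-\delta\int_y^s dv/b_j(v))$ be
the discount factor for travelling from $y$ to $s$ at velocity $b_j$. For
bounded $f$ put
\[
u_0(y)=\frac1{b_0(y)}\int_y^\beta f_+(s)\rho_0(y,s)\,ds,\qquad
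u_1(y)=\frac1{b_1(y)}\int_\alpha^y f_-(s)\rho_1(y,s)\,ds,
\]
for $y\le\beta$ and $y\ge\alpha$ respectively, and extend both by $0$.
Then
\begin{equation}\label{ode}
(b_0u_0)'=\delta u_0-f_+\mathbf 1_{y<\beta},\qquad
(b_1u_1)'=\delta u_1+f_-\mathbf 1_{y>\alpha}.
\end{equation}
In these integrals $\rho_j\le\exp(-\delta|s-y|/\|b_j\|_\infty)$ and
$|b_j|\ge\eta$. So the maps $f\mapsto u_j$ are Lipschitz for the sup
norm. By (\ref{ode}) they are Lipschitz from the sup norm into
$\mathcal B$.

\medskip\noindent{\it A fixed point.}
Consider in $\mathcal B$ the equation
\begin{equation}\label{fix}
\delta V=b_0m+L_\lambda V+b_0u_0+b_1u_1,\qquad
\text{with } f=\varphi+(L_\lambda V)' .
\end{equation}
It has the form $V=N(L_\lambda V)$, where $N$ is Lipschitz on
$\mathcal B$ and independent of $\lambda$. For small $\lambda$ this is a
contraction of ratio at most $1/2$. Call its fixed point $V_\lambda$; we
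check below that it is the value function. We have
$\|V_\lambda\|\le2\|N(0)\|$, and hence
\[
\|V_\lambda-V_\mu\|\le\tfrac12\|V_\lambda-V_\mu\|+C|\lambda-\mu| .
\]
So $f_\lambda=\varphi+(L_\lambda V_\lambda)'$ is Lipschitz in $\lambda$
for the sup norm, with $f_0=\varphi$.

\medskip\noindent{\it The critical biomass.}
For small $\lambda$, the function $f_\lambda$ is therefore positive to
the left of $\alpha$ and negative to the right of $\beta$. The indicators
in (\ref{ode}) can be dropped, and differentiating (\ref{fix}) gives
\[
w_\lambda:=V_\lambda'-m=u_0+u_1 .
\]
In particular $V_\lambda'$ is bounded and jointly Lipschitz in
$(y,\lambda)$. On $[\alpha,\beta]$ we have
$f_\lambda=\varphi+\lambda_xD_x+\lambda_rD_r$, where, with
$\zeta=\ln(1+\epsilon Z)$,
\[
D_x=E[V_\lambda'(y+\zeta)]-V_\lambda'(y),\qquad
D_r=Q_r(V_\lambda')-V_\lambda' .
\]
These too are bounded and jointly Lipschitz. Thus, for small $\lambda$,
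$f_\lambda$ is strictly decreasing on $[\alpha,\beta]$ and changes sign
at a single point $a_\lambda=a+O(|\lambda|)$. To the left of $a_\lambda$
we get $u_0>0=u_1$, and to the right $u_1<0=u_0$. Since $b_0>b_1$,
\[
b_0u_0+b_1u_1=\max(b_0w_\lambda,b_1w_\lambda),
\]
so $V_\lambda$ solves (\ref{bellman}). At $\lambda=0$, the identity
$w_0=u_0+u_1$ is (\ref{formula}).

\medskip\noindent{\it Optimality.}
As $V_\lambda$ is bounded and $\mathcal C^1$ in $y$ with bounded
derivative, Dynkin's formula gives, for any effort,
\[
V_\lambda(y_0,r_0)=E\int_0^\infty
\big[\delta V_\lambda-(b_0-qe_t)V_\lambda'-L_\lambda V_\lambda\big]
(y_t,r_t)\exp(-\delta t)\,dt .
\]
By (\ref{bellman}) the bracket is at least the gain $qe_tm$, with
equality for the stated policy. This policy is admissible because
$b_1(a_\lambda)<0<b_0(a_\lambda)$: between jumps the path moves to
$a_\lambda$ and can stay there. So the policy is optimal, and $V_\lambda$
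is the value function.

\medskip\noindent{\it Dependence on the rates.}
Let $\lambda,\mu\to0$ differ only in the coordinate $i$. Since $D_x$ and
$D_r$ are jointly Lipschitz,
\begin{align*}
0&=[f_\mu(a_\mu)-f_\mu(a_\lambda)]+[f_\mu(a_\lambda)-f_\lambda(a_\lambda)]\\
&=(-k+o(1))(a_\mu-a_\lambda)+(\Delta_i+o(1))(\mu_i-\lambda_i).
\end{align*}
This is (\ref{sloper}). \hfill$\square$

\section*{Appendix B}

\noindent{\bf Proof of Propositions \ref{main} and \ref{mainr}.}
By (\ref{slope}) and (\ref{sloper}), it suffices to find the signs of
$\Delta_x$ and $\Delta_r$. Let $(y,\tilde r)\to(a(r),r)$ and put
$d=a(\tilde r)-y$. In (\ref{formula}), written for $\tilde r$, the
integrand is $(k+o(1))(a(\tilde r)-s)$, so the integral is
$(k+o(1))d^2/2$. The denominator is $qe^*+o(1)$ if $d>0$, and
$-q(\overline e-e^*)+o(1)$ if $d<0$. Hence
\[
w_0(y,\tilde r)=\frac{k}{2q}\,\psi(d)+o(d^2).
\]
Now recall that $V_0'=m+w_0$, and let a jump start from $(a(r),r)$, where
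$w_0=0$. A biomass jump adds $\epsilon px^*Z$ to $m$ and gives
$d=-\epsilon Z+o(\epsilon)$. A growth rate jump leaves $m$ unchanged and
gives $d=\xi r(da/dr)S+o(\xi)$. The errors are uniform, since $Z$ and $S$
are bounded. Taking expectations,
\begin{align*}
\Delta_x&=\epsilon\,px^*E[Z]
+\epsilon^2\frac{k}{2q}\,E[\psi(-Z)]+o(\epsilon^2),\\
\Delta_r&=\xi^2\frac{k}{2q}\Big(r\frac{da}{dr}\Big)^2E[\psi(S)]+o(\xi^2).
\end{align*}
This proves (i), (ii) and (iii). The symmetric cases follow from
(\ref{sym}), and the logistic case from $qe^*=r(1-x^*/K)$.
\hfill$\square$

\end{document}
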